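\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NA}{\mathcal{N}(\AAA)}
\newcommand{\sall}{s_{\mathrm{all}}}
\newcommand{\sop}{s_{\mathrm{op}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The price of using a weighting operator\\ in sparsity regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvetun, Nielsen and Sudheer showed that, for almost any matrix $\BB$, the weights $w_j=\|\BB\AAA e_j\|_2$ enable $\ell^1$-minimization to recover every single source from its image under $\AAA$. We ask whether weights of this form are as good as arbitrary weights when there are several sources.

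Suppose that some weights recover all $s$-sparse vectors, and let $k$ be the dimension of the null space of $\AAA$. If $k\le s$, these very weights are generated by an operator $\BB$, and nothing is lost. If $k>s$, the best $\BB$ recovers, in the worst case,
\[
\max\bigl\{1,\; s\,(s/k)^{(1/4+o(1))\log_2(k/s)}\bigr\}
\]
sources, as $k/s\to\infty$. We prove both the upper and the lower bound.

In particular, there are matrices with $n$ columns for which unweighted basis pursuit recovers all vectors with about $n\,4^{-\sqrt{\log_2 n}}$ nonzero entries, while every $\BB$ fails on some vector with two nonzero entries. This threshold is sharp up to a power of $\log n$.
\end{abstract}

\section{Introduction}

We study the recovery of a sparse vector $x^*$ from the underdetermined system
\[
\AAA x=\AAA x^*,\qquad \AAA\in\R^{m\times n},
\]
by weighted basis pursuit,
\begin{equation}\label{eq:bp}
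\min_x\|\WW x\|_1\quad\text{subject to}\quad \AAA x=\AAA x^*,
\end{equation}
where $\WW$ is diagonal with positive entries $w_1,\dots,w_n$. In inverse source problems the choice $\WW=\II$ moves interior sources to the boundary. Elvetun and Nielsen \cite{EN1,EN2} countered this with the weights $w_j=\|\AAA^\dagger\AAA e_j\|_2$. Together with Sudheer \cite{ENS}, they then introduced the family
\begin{equation}\label{eq:op}
w_j=\|\BB\AAA e_j\|_2,\qquad j=1,\dots,n,
\end{equation}
in which the \emph{weighting operator} $\BB$ is an arbitrary matrix with $m$ columns. Every such weighting recovers all $1$-sparse vectors, provided that no two columns of $\BB\AAA$ are parallel. The results in \cite{ENS} for several sources need further assumptions on $\BB\AAA$, and the design of $\BB$ from $\AAA$ is left open there.

Before searching for a good $\BB$, one would like to know whether the family \eqref{eq:op} contains one. This is our question. \emph{If some weights recover all $s$-sparse vectors, how many sources can be recovered with the best weighting operator?}

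Three earlier lines of work are close to it. Mendelson \cite{Men} showed that column normalization, which is the case $\BB=\II$, can fail on $2$-sparse vectors for heavy-tailed random matrices. This concerns one particular $\BB$. Cahill, Chen and Wang \cite{CCW} constructed matrices $\AAA$ with the null space property such that no matrix with the same null space has the restricted isometry property. They allow all invertible $\BB$, but no rescaling of the columns, and what fails in their example is a sufficient condition for recovery. Finally, deciding whether given weights have the form \eqref{eq:op} is the ellipsoid fitting problem of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW}, who gave a sufficient condition in terms of coherence. For one-dimensional null spaces this problem was solved by Ledermann \cite{Led} and by Delorme and Poljak \cite{DP}. To our knowledge, the best weighting operator has not previously been compared with the best weights.

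The answer is governed by the ratio between $s$ and the dimension $k$ of the null space. For $k\le s$ there is no loss (Theorem \ref{thm:exact}). For $k>s$ the worst-case loss is quasi-polynomial in $k/s$, and we determine the constant in the exponent. This is our main result, Theorem \ref{thm:main}. Corollary \ref{cor:threshold} locates the point at which the single-source guarantee of \cite{ENS} becomes the best possible one.

Section \ref{sec:weighting} contains the definitions and an example. The results are stated in Section \ref{sec:analysis}, where we also prove that good operators exist. Section \ref{sec:construction} constructs the matrices on which all operators fail. Two lemmas are proved in the appendices.

\section{Weighting and motivation}\label{sec:weighting}

Throughout, $\AAA$ has nonzero columns $a_1,\dots,a_n$ and a nontrivial null space $\NA$. We write $z_S$ for the vector which equals $z$ on the index set $S$ and vanishes elsewhere. Inequalities between vectors are componentwise, and $\log=\log_2$.

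A \emph{weight} is a vector $w\in(0,\infty)^n$, and $\WW=\operatorname{diag}(w)$. We say that $w$ has \emph{order} $s$ if every $x^*$ with at most $s$ nonzero entries is the unique solution of \eqref{eq:bp}. By \cite[Theorem 4.5]{FR}, applied to $\AAA\WW^{-1}$, this is equivalent to the null space property
\begin{equation}\label{eq:nsp}
\|\WW z_S\|_1<\|\WW z_{S^c}\|_1\quad\text{for all } z\in\NA\setminus\{0\},\ |S|\le s.
\end{equation}
The unit sphere of $\NA$ is compact, so the weights of order $s$ form an open set. A weight of the form \eqref{eq:op} will be called an \emph{operator weight}. We compare
\begin{align*}
\sall(\AAA)&=\text{the largest order of a weight},\\
\sop(\AAA)&=\text{the largest order of an operator weight}.
\end{align*}
Dividing $a_j$ and $w_j$ by the same positive number preserves both \eqref{eq:op} and \eqref{eq:nsp}. We may therefore normalize any one given weight to be $\mathbf 1=(1,\dots,1)$.

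If $\sall(\AAA)\ge1$, then \eqref{eq:nsp} excludes parallel columns, and \cite[Theorem 3.1]{ENS} with $\BB=\II$ gives
\begin{equation}\label{eq:one}
\sop(\AAA)\ge1.
\end{equation}

\subsubsection*{Remark}
The operator $\BB$ may depend on $\AAA$ in any way, but not on the unknown $x^*$. In our positive results $\BB$ is invertible. It then makes no difference whether the constraint in \eqref{eq:bp} is written with $\AAA$ or with $\BB\AAA$.

\subsubsection*{Motivating example}
Good weights need not be operator weights. Let $k\ge2$ and $h=1/(k-1)$, and choose $c$ with
\[
(1+h^2)^{-1}<c<(1+h^2)^{-1/2}.
\]
Let $\VV\in\R^{m\times k}$ have the $m=2k(k-1)$ rows $\frac{ch}{2}(e_i\pm he_l)^T$, $i\ne l$. For $x\in\R^k$, let $X$ be the sum of the $k-1$ largest numbers $|x_i|$. Then
\begin{align*}
\|\VV x\|_1&=ch\sum_{i\ne l}\max\{|x_i|,h|x_l|\}\ge c(1+h^2)X,\\
m\|\VV\|_2^2&=c^2(1+h^2)k<k.
\end{align*}
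For the first line, use the second entry of the maximum when $i$ is the index omitted from $X$, and the first entry otherwise. Now replace each row by $q$ copies of itself divided by $q$. Both $\|\VV x\|_1$ and $m\|\VV\|_2^2$ are unchanged, while $\|\VV x\|_\infty$ is divided by $q$.

The matrix $\AAA=[-\VV\ \ \II]$ has the $k$-dimensional null space $\{(x,\VV x)\}$. Since $c(1+h^2)>1$, the weight $\mathbf 1$ has order $k-1$ when $q$ is large. However, if $\BB$ gives the last $m$ columns the weight $1$, then
\[
\sum_{j\le k}w_j^2=\|\BB\VV\|_F^2\le\|\BB\|_F^2\|\VV\|_2^2=m\|\VV\|_2^2<k.
\]
Thus $\mathbf 1$ is not an operator weight. The obstruction is that one group of columns is, on average, shorter than another group in every Euclidean norm.

\section{Analysis}\label{sec:analysis}

We begin with the largest operator weight below a given bound. The optimality condition for this problem resembles John's condition for extremal ellipsoids, and it produces a certificate of the kind used in \cite[Lemma 3.2]{SCPW}. It shows that the columns whose weights fall short of the bound can be represented cheaply by the other columns.

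\begin{lemma}\label{lem:max}
Let $\dim\NA\le k$ and $\gamma\in(0,\infty)^n$. Among the operator weights $w\le\gamma$, exactly one maximizes $\prod_jw_j$. This weight $w=w(\gamma)$ depends continuously on $\gamma$. Moreover, there are a set $P$ with $|P|\le k$ and numbers $\pi_j\in(0,1]$, $j\in P$, such that:
\begin{enumerate}[(i)]
\item if $w_j<\gamma_j$, then $j\in P$ and $\pi_j=1$;
\item for each $y$ supported in $P$ there is a $v$ supported in $P^c$ with $\AAA v=\AAA y$ and
\[
\|\WW v\|_1^2\le\Bigl(\sum_{j\in P}\pi_j\Bigr)\sum_{j\in P}\frac{w_j^2y_j^2}{\pi_j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $(\|\BB a_j\|_2^2)_j$ are the diagonals of the positive semidefinite $n\times n$ matrices that vanish on $\NA$. They form a convex cone $\mathcal C$. It is closed, because the entries of such a matrix are bounded by its largest diagonal entry, and it contains a positive vector. Hence $f(\omega)=\sum_j\ln\omega_j$ has a unique maximizer $\omega(\gamma)=(w_j^2)_j$ on the compact set $\{\omega\in\mathcal C:\omega_j\le\gamma_j^2\text{ for all }j\}$.

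If $\gamma^\nu\to\gamma$, then $\min_j(\gamma_j^\nu/\gamma_j)^2\,\omega(\gamma)$ is feasible for $\gamma^\nu$. Every accumulation point of $\omega(\gamma^\nu)$ is therefore a maximizer for $\gamma$, which proves continuity.

Slater's condition holds. So there are multipliers $d_j\ge0$, with $d_j=0$ when $w_j<\gamma_j$, such that $\omega(\gamma)$ maximizes $f(\omega)-\sum_jd_j\omega_j$ on $\mathcal C$. Put $\pi_j=1-d_jw_j^2$ for all $j$, and $P=\{j:\pi_j>0\}$. Then (i) holds. Differentiation in the directions $\pm\omega(\gamma)$ and $((a_j\cdot h)^2)_j\in\mathcal C$ gives
\[
\sum_j\pi_j=0,\qquad \sum_j\pi_j\frac{(a_j\cdot h)^2}{w_j^2}\le0\quad\text{for all }h\in\R^m.
\]
Let $y$ be supported in $P$, and denote the right-hand side in (ii) by $\Lambda^2$, $\Lambda\ge0$. The Cauchy--Schwarz inequality and these two relations yield
\[
(h\cdot\AAA y)^2\le\Bigl(\sum_{j\in P}\frac{w_j^2y_j^2}{\pi_j}\Bigr)\sum_{j\notin P}|\pi_j|\frac{(a_j\cdot h)^2}{w_j^2}
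\le\Lambda^2\max_{j\notin P}\frac{(a_j\cdot h)^2}{w_j^2}.
\]
By the separation theorem, $\AAA y\in\Lambda\operatorname{conv}\{\pm a_j/w_j:j\notin P\}$, which is (ii). The choices $y=e_j$, $j\in P$, give $|P|$ independent null vectors $y-v$. Thus $|P|\le k$.
\end{proof}

The case of a small null space follows at once.

\begin{theorem}\label{thm:exact}
Let $k=\dim\NA$. Every weight of order $k$ has the form \eqref{eq:op} with an invertible $\BB$. Consequently, $\sop(\AAA)=\sall(\AAA)$ whenever $\sall(\AAA)\ge k$.
\end{theorem}

\begin{proof}
Normalize the given weight to $\mathbf 1$, and apply Lemma \ref{lem:max} with $\gamma=\mathbf 1$. Suppose that $P\ne\emptyset$, and take $y_j=\pi_j$ on $P$. Since $w(\mathbf 1)$ is at most $1$ on $P$ and equals $1$ on $P^c$, part (ii) gives $\|v\|_1\le\|y\|_1$. This contradicts \eqref{eq:nsp} for $z=y-v$ and $S=P$. Hence $P=\emptyset$ and $w(\mathbf 1)=\mathbf 1$. So every weight of order $k$ is an operator weight.

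If $w$ has order $k$, then so does $((w_j^2-\epsilon\|a_j\|_2^2)^{1/2})_j$ for small $\epsilon>0$. Let $\BB_0$ generate the latter weight. Then $\BB=(\BB_0^T\BB_0+\epsilon\II)^{1/2}$ is invertible and generates $w$.
\end{proof}

For $k=1$ this is the strict form of the theorem in \cite{Led,DP}. The motivating example shows that order $k$ cannot be replaced by order $k-1$ in the first assertion, for any $k\ge2$.

For a large null space we must give up the original weight and look for a different one.

\begin{theorem}\label{thm:lower}
Let $3\le s\le k$, and assume that $\sall(\AAA)\ge s$ and $\dim\NA\le k$. Put
\[
r=\lfloor s/3\rfloor,\qquad \rho=\sqrt{k/r},\qquad p=2^{J(J+1)},
\]
where $J$ is the smallest positive integer with $(2+3J)\rho<2^J$. If $t$ is a positive integer with $4pt\le r$, then some invertible $\BB$ generates a weight of order $t$.
\end{theorem}

The main step is to show that the weights $w(\gamma)$ satisfy a null space inequality outside a small exceptional set.

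\begin{lemma}\label{lem:exc}
In the setting of Theorem \ref{thm:lower}, assume that $\mathbf 1$ has order $s$. Let $\gamma\in(0,1]^n$ satisfy $\sum_j(1-\gamma_j)\le r$, and put $w=w(\gamma)$ and $\beta_j=\min\{1,2\gamma_j\}$. Then there is a set $T$ with $|T|\le pt$ such that, for all $z\in\NA\setminus\{0\}$ and $|S|\le t$,
\begin{align}
k^{-1/2}\|z_S\|_1&<\|\WW z_{S^c}\|_1,\label{eq:crude}\\
\sum_{j\in S\setminus T}\beta_j|z_j|&<\|\WW z_{S^c}\|_1.\label{eq:exc}
\end{align}
\end{lemma}

\begin{proof}
See Appendix \ref{app:exc}.
\end{proof}

We would now like to lower the weights on $T$. An operator weight cannot in general be changed on $T$ alone, so this may create a new exceptional set. We resolve the circularity with Browder's fixed point theorem \cite{Bro}, which reads as follows. Let $\Theta\subset\R^n$ be nonempty, compact and convex, and let $\mathcal G(\tau)\subseteq\Theta$ be nonempty and convex for each $\tau\in\Theta$. If $\{\tau:\tau'\in\mathcal G(\tau)\}$ is open in $\Theta$ for each $\tau'$, then $\tau\in\mathcal G(\tau)$ for some $\tau$.

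\begin{proof}[Proof of Theorem \ref{thm:lower}]
Normalize so that $\mathbf 1$ has order $s$. Let
\[
\Theta=\Bigl\{\tau\in[0,1]^n:\sum_j\tau_j\le r/2\Bigr\},\qquad \eta=\frac1{n\sqrt k}.
\]
For $\tau\in\Theta$, put $\gamma_j=\max\{\eta,1-2\tau_j\}$. Lemma \ref{lem:exc} applies to this $\gamma$ and provides $w$, $\beta$ and $T$. Let $\mathcal G(\tau)$ consist of those $\tau'\in\Theta$ for which
\begin{equation}\label{eq:fix}
\sum_{j\in S}\bigl((1-\tau_j')\beta_j+\eta\bigr)|z_j|<\|\WW z_{S^c}\|_1
\end{equation}
for all $z\in\NA\setminus\{0\}$ and $|S|\le t$. This set is convex. To see that it is nonempty, let $\tau'$ equal $1$ on $T$ and $1/n$ elsewhere. Then $\sum_j\tau_j'\le pt+1\le r/2$, and \eqref{eq:fix} is the sum of $1/n$ times \eqref{eq:crude} and $1-1/n$ times \eqref{eq:exc}. For fixed $\tau'$, condition \eqref{eq:fix} is open in $\tau$, because $w$ and $\beta$ are continuous in $\tau$ and $z$ may be restricted to the unit sphere.

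Hence there is a $\tau\in\mathcal G(\tau)$. For this $\tau$,
\[
(1-\tau_j)\beta_j+\eta\ge\gamma_j\ge w_j.
\]
Indeed, the first inequality is clear if $\gamma_j=\eta$. Otherwise $\gamma_j=1-2\tau_j$ with $\tau_j<1/2$, and both $1-\tau_j$ and $2(1-\tau_j)\gamma_j$ are at least $\gamma_j$. Thus \eqref{eq:fix} shows that the operator weight $w$ has order $t$. Adding a small multiple of $\II$ to $\BB^T\BB$ makes the operator invertible and preserves the order.
\end{proof}

The loss factor $p$ is about $2^{J^2}$ when $k/s$ is about $4^J$. The next theorem shows that a loss of this size does occur.

\begin{theorem}\label{thm:upper}
There is an integer $J_0$ with the following property. For all integers $J\ge J_0$ and $s\ge2^JJ^3$, there is a matrix $\AAA$ with $n=(J+2)4^JJ^{10}s$ columns such that:
\begin{enumerate}[(i)]
\item the weight $\mathbf 1$ has order $s$;
\item for every operator weight there are vectors $x^*\ne0$ and $\tilde x$ with
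\[
\AAA\tilde x=\AAA x^*,\qquad\|\WW\tilde x\|_1\le2^{-1/2}\|\WW x^*\|_1,
\]
where $x^*$ has $2t$ nonzero entries and $t=\lceil J^62^{-J(J-3)}s\rceil$.
\end{enumerate}
In particular, $\sop(\AAA)\le2t-1$.
\end{theorem}

\begin{proof}
See Section \ref{sec:construction}.
\end{proof}

\subsubsection*{Remark}
The failure in (ii) carries over to the regularized problem of \cite{ENS}. For each $\alpha>0$, a minimizer $x_\alpha$ of $\frac12\|\BB\AAA(x-x^*)\|_2^2+\alpha\|\WW x\|_1$ satisfies $\|\WW x_\alpha\|_1\le\|\WW\tilde x\|_1$. It therefore stays a fixed distance away from $x^*$.

\medskip
We can now answer our question. The worst case is described by
\[
\Phi(s,k)=\min\{\sop(\AAA):\ \sall(\AAA)\ge s,\ \dim\NA\le k\},
\]
where $s,k\ge1$ and the numbers of rows and columns are unrestricted.

\begin{theorem}\label{thm:main}
If $k\le s$, then $\Phi(s,k)=s$. If $k>s$ and $\lambda=\log(k/s)$, then
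\[
\max\bigl\{1,\ s\,2^{-\lambda^2/4-\delta(\lambda)}\bigr\}\le\Phi(s,k)\le\max\bigl\{1,\ s\,2^{-\lambda^2/4+\delta(\lambda)}\bigr\},
\]
where $\delta(\lambda)=C(1+\lambda)\log(2+\lambda)$ and $C$ is an absolute constant. For large $\lambda$, the upper bound is realized by a matrix with at most $k$ columns for which $\mathbf 1$ has order $s$.
\end{theorem}

\begin{proof}
A matrix whose null space is spanned by $\mathbf 1\in\R^{2s+1}$ has $\sall=s$. So $\Phi(s,k)\le s$ always, and Theorem \ref{thm:exact} gives equality for $k\le s$.

Let $k>s$. For $s\le2$ the lower bound follows from \eqref{eq:one}. For $s\ge3$ we use Theorem \ref{thm:lower}, in which $r\ge s/5$ and $\rho^2\le5\cdot2^\lambda$. The minimality of $J$ gives $2^{J-1}\le(3J-1)\rho$, and thus $J\le\lambda/2+O(\log(2+\lambda))$. Together with \eqref{eq:one},
\[
\Phi(s,k)\ge\max\Bigl\{1,\Bigl\lfloor\frac r{4p}\Bigr\rfloor\Bigr\}\ge\frac{s}{40}\,2^{-J(J+1)},
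\]
which proves the lower bound.

For bounded $\lambda$, the upper bound follows from $\Phi(s,k)\le s$. For large $\lambda$, put $C_1=2^{J_0}J_0^3$ and let $J$ be the largest integer with $C_1(J+2)4^JJ^{10}\le k/s$. Then $J\ge J_0$ and $J=\lambda/2-O(\log\lambda)$. If $s\ge2^JJ^3$, Theorem \ref{thm:upper} gives a matrix with at most $k$ columns and
\[
\sop(\AAA)\le\max\{1,\ 3J^62^{-J(J-3)}s\},
\]
as required. Otherwise, let $J'$ be the smallest integer with $J'\ge J_0$ and $s':=2^{J'}(J')^3\ge s$. Then $J'\le J$ and $s'\le C_1s$. Theorem \ref{thm:upper}, applied to $J'$ and $s'$, gives a matrix with at most $k$ columns for which $t=1$, since $J_0$ is large. Hence $\Phi(s,k)=1$ in this case.
\end{proof}

\begin{corollary}\label{cor:threshold}
There is an absolute constant $C'$ such that, for all large $n$:
\begin{enumerate}[(i)]
\item if $\dim\NA\le n$ and $\sall(\AAA)\ge n\,4^{-\sqrt{\log n}}(\log n)^{C'}$, then some weighting operator recovers all $2$-sparse vectors;
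\item there is a matrix with at most $n$ columns for which unweighted basis pursuit recovers all vectors with at most $n\,4^{-\sqrt{\log n}}(\log n)^{-C'}$ nonzero entries, while no weighting operator recovers all $2$-sparse vectors.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $k=n$ and with $s$ equal to the integer part of the stated sparsity. Write $L=\log n$. Then $\lambda=2\sqrt L\mp C'\log L+o(1)$, with the upper sign in (i). Therefore
\[
\log s-\lambda^2/4=\pm(C'+o(1))\sqrt L\log L,\qquad\delta(\lambda)=(C+o(1))\sqrt L\log L.
\]
Any $C'>C$ gives $\Phi(s,n)\ge2$ in (i) and $\Phi(s,n)=1$ in (ii).
\end{proof}

\section{Matrices on which every operator fails}\label{sec:construction}

In this section we prove Theorem \ref{thm:upper}. As in \cite{Men}, the failure is caused by pairs of columns whose difference has a cheap representation. Here that representation is distributed over $J$ groups of columns. Each group carries slightly more than twice the $\ell^1$-mass of the previous one and spreads it more widely, which is just enough for the null space property. At the same time, the columns of these groups are short on average in every Euclidean norm, so operator weights assign little cost to them.

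\subsection{Ingredients}

For real $\sigma>0$, define the norm
\[
\|x\|_{(\sigma)}=\max\Bigl\{\sum_if_i|x_i|:\ 0\le f_i\le1,\ \sum_if_i\le\sigma\Bigr\}.
\]
For integer $\sigma$ it is the sum of the $\sigma$ largest numbers $|x_i|$. It is bounded by each of $\|x\|_1$, $\sigma\|x\|_1$ and $\sqrt\sigma\|x\|_2$. The spreading is done by expander matrices. The following lemma is a variant of the $\ell^1$ restricted isometry theorem of Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}, whose counting argument we use.

\begin{lemma}\label{lem:spread}
Let $0<\theta\le1/20$, and let $d$ and $M$ be integers with $\theta^{-2}\le d\le\theta M/11$. There is a doubly stochastic matrix $\DD\in\R^{M\times M}$ such that
\[
\bigl|\,\|\DD x\|_{(\sigma)}-\|x\|_{(\sigma/d)}\bigr|\le4\theta\|x\|_1
\]
for all $x\in\R^M$ and all integers $1\le\sigma\le\theta^2M/22$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:spread}.
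\end{proof}

We also need two standard facts about matrices with independent standard Gaussian entries; see \cite[Chapters 9 and 10]{FR}. First, the $m$ singular values of an $m\times4m$ matrix lie in $[\sqrt m/2,7\sqrt m/2]$ with probability at least $1-2e^{-m/8}$. Second, with probability at least $1-2e^{-c_0m}$, every null vector $v$ of an $m\times n$ matrix, $n>m$, satisfies
\[
\|v\|_2\le C_0\sqrt{\ln(en/m)/m}\,\|v\|_1,
\]
where $c_0,C_0>0$ are absolute. The latter estimate goes back to Kashin \cite{Kas} and to Garnaev and Gluskin \cite{GG}.

\subsection{The matrix}

All estimates below hold for $J\ge J_0$, with $J_0$ sufficiently large. Put
\[
M=4^JJ^{10}s,\qquad m=M/4,\qquad\kappa=\tfrac1{28}\sqrt{t/M}\le\tfrac1{28},\qquad b=2+2/J,
\]
and, for $0\le\ell\le J$,
\[
\mu_\ell=2b^\ell\le6\cdot2^\ell,\qquad\epsilon_\ell=\frac1{28J\mu_\ell},\qquad\theta_\ell=2^{-\ell}J^{-3}.
\]
Let $d_*$ be the smallest power of $2$ with $d_*\ge2^JJ^3s$. Set $d_0=1$ and, for $1\le\ell\le J$,
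\[
d_\ell=\min\Bigl\{d_*,\ \prod_{i=1}^\ell4^{J-i}\Bigr\},\qquad s_\ell=\frac{d_\ell}{d_{\ell-1}}\,s.
\]
Each $s_\ell$ is an integer, and
\[
s\le s_\ell\le4^{J-\ell}s\le\theta_\ell^2M/22,\qquad d_\ell\le2^{J+1}J^3s\le\theta_\ell M/11.
\]
Also $d_\ell\ge4^\ell J^6=\theta_\ell^{-2}$. Indeed, the product is at least $4^{\ell+J-2}$, and $d_*\ge4^JJ^6$ by the assumption on $s$. Let $\DD_\ell$ be the matrix given by Lemma \ref{lem:spread} for $\theta_\ell$, $d_\ell$ and $M$.

By the two Gaussian facts, we can fix $\GG_0,\GG_*,\GG_1,\dots,\GG_J\in\R^{m\times M}$ with the following properties. The matrix $\GG_0$ has full row rank, and $\QQ_\ell=\GG_0^\dagger\GG_\ell$ satisfies
\begin{equation}\label{eq:Q}
\GG_\ell=\GG_0\QQ_\ell,\qquad\|\QQ_\ell\|_2\le7,\qquad\ell\in\{*,1,\dots,J\}.
\end{equation}
Moreover, with $\GG=[\GG_0\ \GG_*\ \GG_1\ \cdots\ \GG_J]$,
\begin{equation}\label{eq:kashin}
\GG v=0\quad\Longrightarrow\quad\|v\|_2\le\frac J{2\sqrt M}\|v\|_1.
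\end{equation}
Our matrix consists of $J+2$ blocks with $M$ columns each:
\[
\AAA=\Bigl[\ \GG_0\ \Big|\ \GG_0+\kappa\GG_*+\sum_{\ell=1}^J\epsilon_\ell\mu_\ell\GG_\ell\DD_\ell\ \Big|\ \epsilon_1\GG_1\ \Big|\ \cdots\ \Big|\ \epsilon_J\GG_J\ \Bigr].
\]

\subsection{Recovery without weights}

Let $z=(z_0,x,z_1,\dots,z_J)\in\NA$, written in blocks, with $\|z\|_1=1$. For part (i) we must show that $\|z\|_{(s)}<1/2$. The vector
\[
v=\bigl(z_0+x,\ \kappa x,\ \epsilon_1(z_1+\mu_1\DD_1x),\ \dots,\ \epsilon_J(z_J+\mu_J\DD_Jx)\bigr)
\]
satisfies $\GG v=0$ and $\|v\|_1\le2$. By \eqref{eq:kashin}, each of its blocks has Euclidean norm at most $J/\sqrt M$.

For $1\le\ell\le J$ and $\sigma\in\{s,s_\ell\}$, this bound and Lemma \ref{lem:spread} give
\begin{equation}\label{eq:level}
\bigl|\,\|z_\ell\|_{(\sigma)}-\mu_\ell\|x\|_{(\sigma/d_\ell)}\bigr|
\le\frac{J\sqrt{s_\ell}}{\epsilon_\ell\sqrt M}+4\theta_\ell\mu_\ell\le\frac{168+24}{J^3}.
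\end{equation}
Write $X_\ell=\|x\|_{(s/d_\ell)}$ and $\Sigma=\sum_{\ell=0}^{J-1}\mu_\ell X_\ell$. Taking $\sigma=s_\ell$ in \eqref{eq:level}, we obtain
\begin{equation}\label{eq:total}
1\ge\sum_{\ell=1}^J\|z_\ell\|_{(s_\ell)}\ge\sum_{\ell=1}^J\mu_\ell X_{\ell-1}-\frac{192}{J^2}=b\Sigma-\frac{192}{J^2}.
\end{equation}

Next, $\mu_JX_J\le168J^{-2}$. If $d_J=d_*$, this follows from $X_J\le s/d_*\le2^{-J}J^{-3}$. Otherwise $d_J=2^{J(J-1)}$, so that $s/d_J\le4^{-J}J^{-6}t$. The second block of $v$ gives $\|x\|_2\le28J/\sqrt t$, and hence $X_J\le28\cdot2^{-J}J^{-2}$.

The first block of $v$ gives $\|z_0\|_{(s)}\le X_0+J^{-2}$. Using $\mu_0=2$, then \eqref{eq:level} with $\sigma=s$, and finally \eqref{eq:total}, we conclude that
\begin{align*}
\|z\|_{(s)}&\le\|z_0\|_{(s)}+\|x\|_{(s)}+\sum_{\ell=1}^J\|z_\ell\|_{(s)}
\le\Sigma+\frac{1+168+192}{J^2}\\
&\le\frac1b+\frac{457}{J^2}=\frac12-\frac1{2(J+1)}+\frac{457}{J^2}<\frac12.
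\end{align*}

\subsection{Failure of all operator weights}

Let $w=(w^0,w^*,w^1,\dots,w^J)$ be generated by an arbitrary $\BB$. By \eqref{eq:Q},
\[
\|w^\ell\|_2=\epsilon_\ell\|\BB\GG_0\QQ_\ell\|_F\le7\epsilon_\ell\|\BB\GG_0\|_F=7\epsilon_\ell\|w^0\|_2,\qquad1\le\ell\le J.
\]
Since $\|\DD_\ell\|_2\le1$, the vector $c=\sum_{\ell=1}^J\mu_\ell\DD_\ell^Tw^\ell$ satisfies $\|c\|_2\le\|w^0\|_2/4$. Averaging over all subsets of $\{1,\dots,M\}$ with $t$ elements, we find such a subset $I$ with
\begin{equation}\label{eq:I}
\|w^0_I\|_2^2-8\|c_I\|_2^2\ge\frac t{2M}\|w^0\|_2^2.
\end{equation}
Put $x=w^0_I$, and define
\[
x^*=(-x,\ x,\ 0,\dots,0),\qquad\tilde x=(\kappa\QQ_*x,\ 0,\ \mu_1\DD_1x,\dots,\mu_J\DD_Jx).
\]
Then $x^*$ has $2t$ nonzero entries, $\AAA\tilde x=\AAA x^*$ and $\|\WW x^*\|_1\ge\|x\|_2^2$. From \eqref{eq:I} we have $\|w^0\|_2\le\sqrt{2M/t}\,\|x\|_2$ and $\|c_I\|_2\le\|x\|_2/\sqrt8$. Therefore
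\[
\|\WW\tilde x\|_1\le7\kappa\|w^0\|_2\|x\|_2+c\cdot x\le\Bigl(\frac{\sqrt2}4+\frac1{\sqrt8}\Bigr)\|x\|_2^2=2^{-1/2}\|x\|_2^2.
\]
This proves part (ii) and completes the proof of Theorem \ref{thm:upper}. \qed

\medskip
When $t=1$, the vector that is missed consists of one source and one sink of equal strength.

\section{Summary}

We have compared the weights $\|\BB\AAA e_j\|_2$ with arbitrary weights. They are equally powerful when the achievable sparsity $s$ is at least the dimension $k$ of the null space, and they lose only a constant factor when $k/s$ is bounded. In general the worst-case loss is $(k/s)^{(1/4+o(1))\log(k/s)}$, until only one source is left. This happens at $s=k\,4^{-\sqrt{\log k}}$, up to a power of $\log k$. Below this threshold, no rule for designing $\BB$ from $\AAA$ can guarantee the recovery of two sources for all matrices.

Two limitations should be noted. The operator in Theorem \ref{thm:exact} can be found from the given weight by semidefinite programming, but the one in Theorem \ref{thm:lower} comes from a fixed point argument, and we have no efficient algorithm for it. Also, the matrices in Section \ref{sec:construction} are very large and are not discretizations of a PDE. Whether a comparable gap occurs for elliptic source problems remains open.

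\appendix

\section{Proof of Lemma \ref{lem:exc}}\label{app:exc}

The idea is that many disjoint violations of \eqref{eq:exc} can be combined into a violation of the unweighted null space property. We combine them with random signs, in the spirit of Maurey's empirical method, so that their widely spread parts cancel.

\medskip\noindent\textbf{Step 1: Two basic estimates.}
Let $\Gamma=\operatorname{diag}(\gamma)$. We claim that
\begin{equation}\label{eq:star}
\|z_U\|_1<\|\Gamma z_{U^c}\|_1\quad\text{for all }z\in\NA\setminus\{0\},\ |U|\le2r.
\end{equation}
Let $U'$ index the $r$ largest numbers $|z_j|$ outside $U$. Then $\sum_{j\notin U}(1-\gamma_j)|z_j|\le\|z_{U'}\|_1$. Since $|U\cup U'|\le s$, we also have $\|z_U\|_1+\|z_{U'}\|_1<\|z_{U^c}\|_1$. These two inequalities give \eqref{eq:star}.

Let $H=\{j:w_j<\gamma_j\}$. By Lemma \ref{lem:max}, for each $y$ supported in $H$ there is a $v$ with
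\begin{equation}\label{eq:replace}
v_H=0,\qquad\AAA v=\AAA y,\qquad\|\Gamma v\|_1\le\sqrt k\,\|\WW y\|_2.
\end{equation}
For $y=e_j$, $j\in H$, inequality \eqref{eq:star} with $z=y-v$ and $U=\{j\}$ gives $1<\sqrt k\,w_j$. Hence $w\ge k^{-1/2}\gamma$, and \eqref{eq:crude} follows from \eqref{eq:star}.

\medskip\noindent\textbf{Step 2: Disjoint violations.}
Suppose that \eqref{eq:exc} fails for every exceptional set of size at most $pt$. For $i=1,\dots,p$ in turn, choose a pair $(S,z^i)$ that violates it for the exceptional set $S_1\cup\dots\cup S_{i-1}$, and let $S_i$ be the part of $S$ outside this union. The sets $S_i$ are disjoint. From now on, put
\[
T=S_1\cup\dots\cup S_p,\qquad K=H\setminus T,\qquad F=(H\cup T)^c.
\]
Then $|T|\le r$. Each chosen $S$ lies in $T$, and $w=\gamma$ on $F$, so
\[
\sum_{j\in S_i}\beta_j|z^i_j|-\|\Gamma z^i_F\|_1\ge\|\WW z^i_K\|_1.
\]
The left-hand side is positive, since otherwise $z^i_K=0$ and \eqref{eq:star} would fail for $U=T$. After scaling $z^i$,
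\begin{equation}\label{eq:normal}
\sum_{j\in S_i}\beta_j|z^i_j|-\|\Gamma z^i_F\|_1=1,\qquad\|\WW z^i_K\|_1\le1.
\end{equation}

\medskip\noindent\textbf{Step 3: An auxiliary norm.}
Put $\Delta(z)=\sum_{j\in T}\beta_j|z_j|-\|\Gamma z_F\|_1$. For $x$ supported in $K$, define
\[
\tn{x}=\min\bigl\{\|u\|_1+2\sqrt k\,\|\WW y\|_2:\ x=u+y\bigr\},
\]
where $u$ and $y$ are supported in $K$. We claim that, for $z\in\NA$, any such decomposition $z_K=u+y$, and any $E\subseteq K$ with $|E|\le r$,
\begin{equation}\label{eq:key}
\Delta(z)+2\|u_E\|_1\le\|u\|_1+2\sqrt k\,\|\WW y\|_2.
\end{equation}
Take $v$ from \eqref{eq:replace}. Then $z'=z-y+v$ is a null vector with $z'_K=u$. Inequality \eqref{eq:star} for $U=T\cup E$, together with $\beta,\gamma\le\mathbf 1$, gives $\Delta(z')+2\|u_E\|_1\le\|u\|_1$. This also holds if $z'=0$. Since $\beta\le2\gamma$, we have $\Delta(z)\le\Delta(z')+2\|\Gamma v\|_1$, and \eqref{eq:key} follows.

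Let $x$ be supported in $K$ with $\|\WW x\|_1\le1$. Let $E(x)\subseteq K$ index the $r$ largest numbers $w_j|x_j|$, with $E(x)=K$ if $|K|\le r$. If their sum is $h$, the remaining numbers are at most $h/r$ and have sum at most $1-h$. Their squares thus add up to at most $1/(4r)$, that is,
\begin{equation}\label{eq:tail}
2\sqrt k\,\|\WW x_{K\setminus E(x)}\|_2\le\rho.
\end{equation}
For $x=z^i_K$, apply \eqref{eq:key} with $E=E(x)$ and $u=x_E$. As $\Delta(z^i)\ge1$, we get $\|x_E\|_1\le\rho$. Consequently,
\begin{equation}\label{eq:start}
\tn{z^i_K}\le2\rho.
\end{equation}

\medskip\noindent\textbf{Step 4: Random averages.}
Let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs. For a nonempty set $I\subseteq\{1,\dots,p\}$, put
\[
Z^I=\frac1{|I|}\sum_{i\in I}\varepsilon_iz^i,\qquad X^I=Z^I_K.
\]
By \eqref{eq:normal} and \eqref{eq:start}, $\|\WW X^I\|_1\le1$ and $\tn{X^I}\le2\rho$ for every choice of signs. Jensen's inequality gives $\EE|Z^I_j|\ge|z^i_j|/|I|$ for each $i\in I$. Since the sets $S_i$ are disjoint, \eqref{eq:normal} implies that $\EE\Delta(Z^I)\ge1$.

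For each choice of signs, take a decomposition $X^I=u+y$ that attains $\tn{X^I}$, and let $E=E(X^I)$. Define
\[
u^I=u_E,\qquad y^I=y_E+X^I_{K\setminus E},
\]
so that $X^I=u^I+y^I$. Taking expectations in \eqref{eq:key} gives the first two of the following bounds. The third follows from \eqref{eq:tail} and $\tn{X^I}\le2\rho$:
\begin{equation}\label{eq:three}
\EE\tn{X^I}\ge1,\qquad\EE\|u^I\|_1\le\tfrac12\EE\tn{X^I},\qquad2\sqrt k\,\|\WW y^I\|_2\le3\rho.
\end{equation}

For $0\le\ell\le J$, let $L_\ell$ be the maximum of $\EE\tn{X^I}$ over all $I$ with $|I|=2^{\ell(\ell+1)}$. Then $L_0\le2\rho$. For $\ell\ge1$, split such an $I$ into $q=4^\ell$ sets $I_1,\dots,I_q$ of size $2^{(\ell-1)\ell}$. With new independent signs $\varepsilon'_\nu$, the vector $X^I$ has the same distribution as
\[
\frac1q\sum_{\nu=1}^q\varepsilon'_\nu X^{I_\nu}=\frac1q\sum_{\nu=1}^q\varepsilon'_\nu u^{I_\nu}+\frac1q\sum_{\nu=1}^q\varepsilon'_\nu y^{I_\nu}.
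\]
We estimate the first sum on the right in $\ell^1$ by the triangle inequality, and the second in the weighted Euclidean norm by the orthogonality of the new signs. By \eqref{eq:three},
\[
L_\ell\le\tfrac12L_{\ell-1}+3\rho\,q^{-1/2}=\tfrac12L_{\ell-1}+3\rho\,2^{-\ell}.
\]
Hence $L_J\le(2+3J)\rho\,2^{-J}<1$. This contradicts the first bound in \eqref{eq:three}. \qed

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}

Let $\DD$ be the average of $d$ independent uniform permutation matrices. It defines a bipartite multigraph in which $d$ edges leave each column. Put $\nu=\lfloor\theta M/(11d)\rfloor\ge1$.

\medskip\noindent\textbf{Expansion.}
With positive probability, every set of $i\le\nu$ columns has at least $(1-\theta)di$ neighbouring rows. To see this, reveal the $di$ edges of a fixed set one at a time. Each edge is uniform on at least $M/2$ rows, so it meets a row already reached with conditional probability at most $2di/M$. With $g=\lceil\theta di\rceil$, the set fails with probability at most
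\[
\binom{di}{g}\Bigl(\frac{2di}M\Bigr)^g\le\xi^{\theta di},\qquad\xi=\frac{2edi}{\theta M}<\frac12.
\]
There are at most $(eM/i)^i$ such sets. Since $\theta d\ge1/\theta\ge20$,
\[
\frac{eM}i\,\xi^{\theta d}=\frac{2e^2d}\theta\,\xi^{\theta d-1}\le30(\theta d)^32^{-\theta d}<\frac14.
\]
The total failure probability is thus less than $\sum_{i\ge1}4^{-i}<1$. Fix a matrix $\DD$ with the expansion property.

\medskip\noindent\textbf{Upper bound.}
Put $a=\sigma/d$. Since $\nu\ge\theta M/(22d)$, we have $a\le\theta\nu$. Let $S$ be a set of at most $\sigma$ rows, and let $f_i=\sum_{j\in S}\DD_{ji}\in[0,1]$. By expansion, a set $I$ of at most $\nu$ columns sends at most $\sigma+\theta d|I|$ edges into $S$. Hence
\begin{equation}\label{eq:f}
\sum_{i\in I}f_i\le a+\theta|I|\quad\text{if }|I|\le\nu,\qquad\sum_{i\in I}f_i\le2\theta|I|\quad\text{if }|I|\ge\nu,
\end{equation}
where the second bound follows by averaging the first over the subsets of size $\nu$. In particular $\sum_i(f_i-2\theta)_+\le a$, and
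\[
\|(\DD x)_S\|_1\le\sum_if_i|x_i|\le\|x\|_{(a)}+2\theta\|x\|_1.
\]

\medskip\noindent\textbf{Lower bound.}
Number the columns so that $|x_1|\ge|x_2|\ge\cdots$, and list the edges column by column. Give each edge of column $i$ the mass $|x_i|/d$. The first $\sigma$ edges have total mass $\|x\|_{(a)}$. Let $S$ be the set of rows that they reach.

Call an edge repeated if it ends in a row of $S$ that was reached by an earlier edge. Let $dc_i$ be the number of repeated edges of column $i$, so that $c_i\le f_i$. Then $\sum_{i\le l}c_i\le2\theta l$ for all $l$, by expansion if $l\le\nu$ and by \eqref{eq:f} otherwise. Summation by parts shows that the repeated edges have total mass $\sum_ic_i|x_i|\le2\theta\|x\|_1$. For $j\in S$, the number $|(\DD x)_j|$ is at least the mass of the first edge ending in $j$ minus the mass of the repeated edges ending in $j$. Therefore
\[
\|\DD x\|_{(\sigma)}\ge\|(\DD x)_S\|_1\ge\|x\|_{(a)}-2\sum_ic_i|x_i|\ge\|x\|_{(a)}-4\theta\|x\|_1.
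\]
This completes the proof. \qed

\end{document}
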